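# Pickands type estimators under dependence: the optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract** – We determine the minimax rate for estimating the extreme value index $\xi\in\mathbb R$ of a stationary sequence whose maxima over $m$ terms approach an extreme value law at speed $m^{-\beta}$. The rate is given as a function of the strong mixing coefficients, down to the case of no mixing at all. For coefficients bounded by $j^{-\nu}$, the rate of the independent case survives if and only if $\nu\ge\beta/(1+\beta)$. Below this threshold it becomes $n^{-\nu/(1+\nu)}(|\xi|/\ln n+1/\ln^2n)$. These logarithms are those of the estimator of Gardes and Girard, a version of which is optimal when no mixing is assumed. If the assumption bears on the marginal distribution instead, the rate is polynomially slower for every $\nu>0$. From the marginal tail and mixing without a rate, the index cannot be estimated consistently.

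## 1 Introduction

Let $(X_i)_{i\in\mathbb Z}$ be a strictly stationary sequence with marginal distribution function $F$, of which $X_1,\dots,X_n$ are observed. Write $H_m(x)=P[\max(X_1,\dots,X_m)\le x]$. Extreme value analysis rests on the convergence
$$H_m(a_mx+b_m)\to G_\xi(x)=\exp[-(1+\xi x)_+^{-1/\xi}],\tag{1}$$
with $G_0(x)=\exp(-e^{-x})$, and its first statistical task is to estimate $\xi$.

For independent data, the classical estimators are those of Hill [14] and Pickands [19]. Under a second order condition of exponent $\beta$, the best rate is $n^{-\beta/(1+2\beta)}$ (Hall and Welsh [13]). Sharper bounds, adaptation and confidence sets are studied in [9, 6, 3, 24].

Gardes and Girard [10] brought the sample maximum into Pickands' construction. Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics and $\varphi_z(x)=\int_1^xu^{z-1}du$. Their estimator is the root in $z$ of
$$\frac{X_{n,n}-X_{n-k+1,n}}{X_{n,n}-X_{n-k'+1,n}}=\frac{\varphi_z(1/k)}{\varphi_z(1/k')},\qquad 1<k'<k<n.\tag{2}$$
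For $k/k'$ fixed, its error is of order $1/\ln k$ if $\xi>0$ and $1/\ln^2k$ if $\xi=0$. These rates are far from optimal for independent data. However, they come from comparing observations of very different ranks, and not from averaging. This suggests that they owe nothing to independence.

For dependent data, the usual theory of threshold estimators combines a mixing rate with conditions on the clusters of extremes [15, 8, 16]. The theory of block maxima estimators ties the mixing rate to the block length [5, 4]. These are sufficient conditions for recovering the behaviour of the independent case. To our knowledge, it is not known how much dependence can be tolerated, nor what the best rate is beyond that point. We answer both questions, and the logarithms of [10] appear as exact factors in the answer.

Reading the index from the growth of maxima across scales is an old idea: see de Haan and Resnick [12] and, for time series, Bertail et al. [2] and Stoev and Michailidis [22]. Our upper bounds combine it with a deviation inequality of the kind found in Rio [21]. Deb and Mukherjee [7] observed, in other problems, that nonparametric rates can survive non-summable mixing coefficients. The main new tool here is for the lower bound (Lemma 4). It is a stationary sequence whose maxima have *exactly* the laws of an independent sample from one distribution, and which is, with positive probability, an independent sample from another.

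The estimators are defined in Section 2 and the results are stated in Section 3. The theorems are proved in Section 4 and the lemmas in the Appendix.

## 2 Estimation of the extreme value index

Let $c\ge2$ be an integer. For $k'=c$ and $k=c^2$, equation (2) has the explicit root
$$\hat\xi^{G}_c=\frac1{\ln c}\ln\frac{X_{n,n}-X_{n-c+1,n}}{X_{n-c+1,n}-X_{n-c^2+1,n}}.$$
We also need a version that is not affected by clusters. Split the sample into $\lfloor n/m\rfloor$ consecutive blocks of length $m$. Let $\hat H_m$ be the empirical distribution function of the block maxima, and $Y_m=\inf\{x:\hat H_m(x)\ge1/2\}$ their median. For $mc^2\le n$, put
$$\hat\xi_{m,c}=\frac1{\ln c}\ln\frac{Y_{mc^2}-Y_{mc}}{Y_{mc}-Y_m}.$$
Finally, $\hat\xi^P_m$ is defined like $\hat\xi_{m,2}$, with each $\hat H_j$ replaced by $\hat F_n^{\,j}$, where $\hat F_n$ is the empirical distribution function. This is Pickands' estimator with slightly adjusted ranks. Each estimator is set to $0$ if one of its two differences is not positive.

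Two lemmas explain why a large $c$ is useful. The first locates the statistics above without any mixing.

**Lemma 1.** For every stationary sequence, every $x$, $m\le n$ and $i\le n/2$,
$$P[Y_m\le x]\le2H_m(x),\qquad P[Y_m>x]\le2(1-H_m(x)),$$
$$P[X_{n-i+1,n}\le x]\le2H_{\lfloor n/(2i)\rfloor}(x),\qquad P[X_{n-i+1,n}>x]\le\frac ni(1-F(x)).$$

The second shows that a rough location is enough. Throughout, let
$$r(\xi,d)=\frac{|\xi|}{d}+\frac1{d^2}.$$
An *extreme value law of index $\xi$* is a location and scale transform of $G_\xi$. To a distribution function $G$ we attach $V(t)=G^{\leftarrow}(\exp(-e^{-t}))$.

**Lemma 2.** Let $G$ be an extreme value law of index $\xi$, $t\in\mathbb R$ and $0<\eta\le d/4$. If $V(t+jd-\eta)\le y_j\le V(t+jd+\eta)$ for $j=0,1,2$, then
$$\Big|\frac1d\ln\frac{y_2-y_1}{y_1-y_0}-\xi\Big|\le8\eta\,r(\xi,d).$$

## 3 Main results

### 3.1 Asymptotic properties

We begin with consistency. In the terminology of O'Brien [18], $G$ is a *phantom distribution function* if $\sup_x|H_m(x)-G^m(x)|\to0$. For $\hat\xi^G_c$ we also use the following condition, where $\theta\in(0,1]$.

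**(C)** – $\theta(1-F(x))\le1-G(x)$ whenever $G(x)\ge1/2$.

If the sequence has an extremal index $\theta>0$, then $G=F^\theta$ is a phantom distribution function and (C) holds.

**Theorem 1.** Let a stationary sequence have a phantom distribution function $G$ in the domain of attraction of $G_\xi$, and let $c\to\infty$.

i) If $m\to\infty$ and $mc^2\le n$, then $\hat\xi_{m,c}\to\xi$ in probability.

ii) If (C) holds and $c^2/n\to0$, then $\hat\xi^G_c\to\xi$ in probability.

Neither mixing nor ergodicity is assumed.

Rates require a speed of convergence in (1). Fix $\beta>0$ and $C>0$. For a dependent sequence there are two ways to state such a condition.

**(H1)** – For some extreme value law $G$ of index $\xi$, $\ \sup_x|H_m(x)-G^m(x)|\le Cm^{-\beta}$ for all $m\ge1$.

**(H2)** – For some extreme value law $G$ of index $\xi$, $\ \sup_x|F^m(x)-G^m(x)|\le Cm^{-\beta}$ for all $m\ge1$.

For independent data they coincide, and they play the part of Model A in [10]. In each of them, $\xi$ is unique by the convergence of types theorem.

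Let $\alpha(j)$ be the supremum of $|P(B\cap B')-P(B)P(B')|$ over $B\in\sigma(X_i,i\le0)$ and $B'\in\sigma(X_i,i\ge j)$. Let $\alpha^*(j)\ge\alpha(j)$ be the coefficient of absolute regularity. It is the total variation distance between the joint law of $(X_i)_{i\le0}$ and $(X_i)_{i\ge j}$ and the product of their laws.

Given a continuous non-increasing function $A:(0,\infty)\to(0,1]$, let $\mathcal P_1(A)$ be the class of stationary sequences that satisfy (H1) for some $\xi\in\mathbb R$ and $\alpha(j)\le A(j)$ for all $j\ge1$. Define $\mathcal P_2(A)$ likewise with (H2). We call $A$ *slow* if $x^\nu A(x)$ is non-decreasing for some $\nu\in[0,1)$. The function $A\equiv1$ is slow and puts no restriction on the dependence. We denote by $s_n\in(0,1]$ the root of
$$s=A(ns).$$

An estimator $\tilde\xi_n$ *attains* the rate $\rho_n(\xi)$ on a class $\mathcal P$ if
$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P}P[|\tilde\xi_n-\xi|>M\rho_n(\xi)]=0.$$
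The rate *cannot be improved* if, for every $\xi\in\mathbb R$ and $\varepsilon>0$, there is $\kappa>0$ with the following property. For all large $n$, the class contains two sequences, of indices $\xi$ and $\xi'$ with $|\xi'-\xi|=\kappa\rho_n(\xi)$, under which the laws of $(X_1,\dots,X_n)$ are within $\varepsilon$ in total variation. Any estimator then errs by at least $\kappa\rho_n(\xi)/2$, with probability at least $(1-\varepsilon)/2$, under one of the two.

Our main result is the following.

**Theorem 2.** Let $A$ be slow, and put
$$\sigma_n=\max\big(s_n,\,n^{-\beta/(1+2\beta)}\big),\qquad D_n=\ln\big(n\sigma_n^{2+1/\beta}\big)\ge0.$$
On $\mathcal P_1(A)$, the rate
$$\rho_n(\xi)=\sigma_n\Big(\frac{|\xi|}{1+D_n}+\frac1{(1+D_n)^2}\Big)$$
cannot be improved. It is attained by $\hat\xi_{m,c}$ with $c=\max(2,\lfloor e^{D_n/3}\rfloor)$ and $m=c\lfloor\sigma_n^{-1/\beta}\rfloor$.

**Remark 1.**

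i) Faster mixing is covered too. For $A(x)=\min(1,x^{-\beta/(1+\beta)})$ we have $D_n=0$, and the lower bound uses independent sequences only. Hence the optimal rate is $(1+|\xi|)n^{-\beta/(1+2\beta)}$ for every smaller $A$.

ii) For $A(x)=\min(1,x^{-\nu})$, this rate is thus achievable exactly when $\nu\ge\beta/(1+\beta)$, a threshold below $1$. By comparison, the mixing condition of [5] requires $\nu>2\beta$ at the optimal block length. Its conclusion, asymptotic normality, is of course stronger than a rate.

iii) In the lower bound, one sequence is independent and the other satisfies $H_m=G_\xi^m$ for all $m$. The loss is therefore not caused by an unknown extremal index. In all the lower bounds of this paper, the sequences even satisfy $\alpha^*\le A$.

Without mixing, the normalization found in [10] for $\xi\ge0$ is the optimal one for each number $k$ of upper order statistics.

**Corollary 1.** Fix $\theta\in(0,1]$ and let $k=c^2\to\infty$ with $k/n\to0$. On the class of all stationary sequences satisfying (H1) and (C), $\hat\xi^G_c$ attains the rate $r(\xi,\ln k)$. This rate cannot be improved when only the $k$ largest observations are available. If $\liminf\ln k/\ln n>0$, it cannot be improved with the whole sample.

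The picture changes when the assumption bears on the marginal distribution.

**Theorem 3.** Define
$$e_n=\begin{cases}s_n^{\beta/(1+\beta)}&\text{if $A$ is slow},\\ n^{-\beta/(1+2\beta+1/\nu)}&\text{if $A(x)=\min(1,x^{-\nu})$ with $\nu>1$}.\end{cases}$$
On $\mathcal P_2(A)$, the rate $(1+|\xi|)e_n$ cannot be improved. If $A(x)\to0$ as $x\to\infty$, it is attained by $\hat\xi^P_m$ with $m=\lceil e_n^{-1/\beta}\rceil$.

Theorem 1 has no marginal counterpart, even for two possible values of the index.

**Theorem 4.** Let $0<\xi'<\xi$. Consider the stationary sequences with $\alpha^*(j)\to0$ for which $1-F(x)$ is proportional to $x^{-1/\gamma}$ for large $x$, where $\gamma\in\{\xi,\xi'\}$. No sequence of estimators converges in probability to $\gamma$ for each of them.

**Remark 2.** These results give rates, not constants or limit laws. The tuning in Theorems 2 and 3 depends on $\beta$ and $A$. The boundary case $\nu=1$ under (H2) is not treated.

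### 3.2 Examples

Table 1 gives the optimal rates for fixed $\xi$, with $r_n=|\xi|/\ln n+1/\ln^2n$.

| Order of $A(x)$ | Under (H1) | Under (H2) |
|---|---|---|
| $1$ | $r_n$ | no uniform consistency |
| $(\ln x)^{-\lambda}$, $\lambda>0$ | $(\ln n)^{-\lambda}r_n$ | $(\ln n)^{-\lambda\beta/(1+\beta)}$ |
| $x^{-\nu}$, $0<\nu<\frac\beta{1+\beta}$ | $n^{-\nu/(1+\nu)}r_n$ | $n^{-\nu\beta/[(1+\nu)(1+\beta)]}$ |
| $x^{-\nu}$, $\frac\beta{1+\beta}\le\nu<1$ | $n^{-\beta/(1+2\beta)}$ | $n^{-\nu\beta/[(1+\nu)(1+\beta)]}$ |
| $x^{-\nu}$, $\nu>1$ | $n^{-\beta/(1+2\beta)}$ | $n^{-\beta/(1+2\beta+1/\nu)}$ |

*Table 1: Optimal rates of convergence.*

Here are three sequences satisfying (H1) with $\beta=1$, and (C). The variables $Z$ and $Z_i$ are independent, with distribution function $e^{-1/x}$.

- Let $X_i=\max_{j\ge0}\gamma_jZ_{i-j}$, where $\gamma_0\ge\gamma_1\ge\dots\ge0$ have sum $1$. Then $H_m(x)=\exp[-(m\gamma_0+1-\gamma_0)/x]$. One may take $G(x)=e^{-\gamma_0/x}$ and $C=1/\gamma_0$, however slowly the series converges.

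- Let $X_i=\max(Z_i,Z)$. Then $H_m(x)=e^{-(m+1)/x}$. This sequence is not ergodic.

- Apply Lemma 4 below with $\psi(t)=t-\ln[(3+\sin t)/2]$ and $q=11/12$, and take exponentials. This gives a stationary sequence with $H_m(x)=e^{-m/x}$ for all $m$. With probability $1/12$, it is an independent sample from $\exp[-(3+\sin\ln x)/(2x)]$, whose tail is not regularly varying. By Mason's converse [17], Hill's estimator is inconsistent for some intermediate sequence, whereas Theorem 1 applies.

## 4 Proofs of the main results

We write TV for the total variation distance and $\mathrm{KL}(P,Q)=\int\ln(dP/dQ)\,dP$. We use Pinsker's inequality in the form $\mathrm{TV}\le\mathrm{KL}^{1/2}$. The letter $K$ denotes constants that do not depend on $n$. In the upper bounds they depend only on $A$, $\beta$ and $C$.

### 4.1 Preliminary results

Note that $s_n$ is non-increasing and that $ns_n=nA(ns_n)\to\infty$.

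**Lemma 3.** If $A$ is slow and $\alpha\le A$, then for all $x$ and $m\le n$,
$$E|\hat H_m(x)-H_m(x)|\le K\big(s_n+\sqrt{m/n}\big).$$

The next lemma is the key to the lower bound in Theorem 2.

**Lemma 4.** Let $q\in(0,1)$. Let $\psi:\mathbb R\to\mathbb R$ be Lipschitz and non-decreasing, with $\psi(t)\le t$ and
$$(1-q)\max(1,\psi'(t))\,e^{3(t-\psi(t))}\le1\quad\text{almost everywhere.}$$
Then there is a stationary sequence $(W_i)$ such that, for all $m\ge1$ and $t\in\mathbb R$,
$$qP[\max(W_1,\dots,W_m)\le t]+(1-q)\exp(-me^{-\psi(t)})=\exp(-me^{-t}).\tag{3}$$

Mixing sequences are obtained by *gluing*. Take a stationary sequence $(W_i)$, a distribution function $F'$, $q\in(0,1)$ and $\ell\ge1$. Cut each edge of $\mathbb Z$ independently with probability $1/\ell$. Declare each resulting piece *special* with probability $q$, independently. Fill each special piece with a stretch of a fresh copy of $(W_i)$, and the other pieces with independent variables of law $F'$.

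**Lemma 5.** The glued sequence is stationary and $\alpha^*(j)\le2qe^{-j/\ell}$. The expected number of special pieces meeting $\{1,\dots,n\}$ is at most $q(1+n/\ell)$. If $A$ is slow, $\ell=ns_n$ and $q\le s_n/2$, then $\alpha^*\le A$ and this expected number is at most $2q/s_n$.

We finally need perturbations of $G_\xi$ of the type used in [13]. Fix $\xi$ and put $V_0(t)=\varphi_\xi(e^t)$, so that $G_\xi(V_0(t))=\exp(-e^{-t})$. Let $\delta\ne0$ have the sign of $\xi$, with $\delta>0$ if $\xi=0$. Set
$$\chi(v)=\frac{v}{1+\delta/\xi}\ \text{ if }\xi\neq0,\qquad\chi(v)=\frac1\delta\ln\big[(1+\delta v)_+\big]\ \text{ if }\xi=0.$$
For $\tau\ge0$, the relation $G'(V_0(t))=\exp(-e^{-\tau-\chi(t-\tau)})$ defines an extreme value law $G'$ of index $\xi+\delta$. Indeed, the function $V$ attached to $G'$ has derivative proportional to $e^{(\xi+\delta)t}$.

For $D\in[0,\infty]$, let $\psi_D$ be the continuous function equal to $t$ for $t\le\tau$, equal to $\tau+\chi(t-\tau)$ for $\tau\le t\le\tau+D$, and of slope $1$ afterwards. Define $F_D$ by
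$$F_D(V_0(t))=\exp(-e^{-\psi_D(t)}).$$
Thus $F_0=G_\xi$, while $F_\infty$ equals $G_\xi$ below $V_0(\tau)$ and $G'$ above it.

**Lemma 6.** There are $u_0>0$ and $K_0\ge1$, depending only on $\xi$, $\beta$ and $C$, such that:

i) If $|\delta|e^{\beta\tau}\le u_0$, then $F_\infty$ satisfies (H2) with the law $G'$.

ii) If $D<\infty$ and $w:=|\delta|/r(\xi,1+D)\le1$, then $0<\psi_D'\le1$ almost everywhere, and
$$0\le t-\psi_D(t)\le K_0w,\qquad\mathrm{KL}(F_D,F_\infty)\le K_0w^2e^{-\tau-D}.$$

### 4.2 Proof of Theorem 1

We use two standard consequences of the domain of attraction condition [11, Chapter 1]. First, $G^m(V(\ln m+v))\to\exp(-e^{-v})$. Second, $[V(t+v)-V(t)]/a(t)\to\varphi_\xi(e^v)$ locally uniformly in $v$ as $t\to\infty$, for some positive function $a$.

Let $t_m=\ln m-\ln\ln2$ and fix $\eta>0$. By Lemma 1, as $m\to\infty$,
$$P\big[Y_m\notin[V(t_m-\eta),V(t_m+\eta)]\big]\le2\cdot2^{-e^{\eta}}+2(1-2^{-e^{-\eta}})+o(1).\tag{4}$$
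Similarly, under (C), with $t=\ln(n/i)\to\infty$,
$$P\big[X_{n-i+1,n}\notin[V(t-\eta),V(t+\eta)]\big]\le2\exp(-e^\eta/2)+e^{-\eta}/\theta+o(1).\tag{5}$$
Both bounds are small for large $\eta$.

Put $d=\ln c$. It remains to show that $d^{-1}\ln[(y_2-y_1)/(y_1-y_0)]\to\xi$ as $t,d\to\infty$ with $\eta$ fixed, uniformly over
$$V(t+jd-\eta)\le y_j\le V(t+jd+\eta),\qquad j=0,1,2.$$
Let $\Delta(t)=V(t+1)-V(t)$. Then $\ln\Delta(t+v)-\ln\Delta(t)\to\xi v$ locally uniformly. Summing over unit steps gives
$$\ln\Delta(t+v)=\ln\Delta(t)+\xi v+o(d),\quad\text{uniformly for }-\eta\le v\le2d+\eta.$$
For $j=0,1$, the difference $y_{j+1}-y_j$ is at least $\Delta(t+jd+v)$ for every $v\in[\eta,d-\eta-1]$. It is at most a sum of $O(d)$ such terms with $v\in[-\eta,d+\eta]$. Hence
$$\ln(y_{j+1}-y_j)=\ln\Delta(t)+j\xi d+\max(\xi,0)d+o(d).$$
Subtracting the relation for $j=0$ from that for $j=1$ ends the proof. ∎

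### 4.3 Proof of Theorem 2

**Upper bound.** The definitions of $c$ and $m$ give, for large $n$,
$$m\ge\sigma_n^{-1/\beta},\qquad mc^2\le\min(n,8n\sigma_n^2),\qquad\ln c\ge(1+D_n)/8.$$
In particular, $\sigma_nr(\xi,\ln c)\le64\rho_n(\xi)$. The sequence $\sigma_n$ is non-increasing, so there are two cases.

*If $\lim\sigma_n>0$*, then $c\to\infty$ and $m\to\infty$. Under (H1), the $o(1)$ term in (4) is at most $4Cm^{-\beta}$. Apply (4) to the block lengths $m$, $mc$ and $mc^2$, with $\eta$ large and fixed. Lemma 2 then gives the result.

*If $\sigma_n\to0$*, let $0<\eta\le(\ln2)/4$, $m_j=mc^j$ and $x_j^\pm=V(t_{m_j}\pm\eta)$. We have
$$G^{m_j}(x_j^-)=2^{-e^\eta}\le\tfrac12-\tfrac\eta6,\qquad G^{m_j}(x_j^+)=2^{-e^{-\eta}}\ge\tfrac12+\tfrac\eta6.$$
Therefore $x_j^-<Y_{m_j}\le x_j^+$ as soon as $|\hat H_{m_j}-G^{m_j}|<\eta/6$ at both points $x_j^\pm$. By Markov's inequality and Lemma 2,
$$P\big[|\hat\xi_{m,c}-\xi|>8\eta\,r(\xi,\ln c)\big]\le\frac{36}\eta\max_{j,\pm}E\big|\hat H_{m_j}(x_j^\pm)-G^{m_j}(x_j^\pm)\big|.\tag{6}$$
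By Lemma 3 and (H1), this maximum is at most $K(s_n+\sqrt{mc^2/n})+Cm^{-\beta}=O(\sigma_n)$. It suffices to take $\eta=M\sigma_n$ with $M$ large.

**Lower bound.** Fix $\xi$ and a small $\kappa>0$. In Lemma 6 choose
$$\tau=\beta^{-1}\ln(1/\sigma_n),\qquad D=D_n,\qquad|\delta|=\kappa\rho_n(\xi).$$
Then $w=\kappa\sigma_n\le1$ and $|\delta|e^{\beta\tau}\le\kappa(1+|\xi|)\le u_0$. Hence the independent sequence of law $F_\infty$ belongs to $\mathcal P_1(A)$ and has index $\xi+\delta$. Moreover,
$$\mathrm{TV}(F_D^{\otimes n},F_\infty^{\otimes n})^2\le K_0w^2ne^{-\tau-D}=K_0\kappa^2.\tag{7}$$

*If $D_n=0$*, then $F_D=G_\xi$, and (7) is the required bound.

*If $D_n>0$*, then $\sigma_n=s_n$. Put $q=3K_0w$, which is at most $s_n/2$ for small $\kappa$. Since $(1-q)e^q\le1$, Lemma 6 ii) shows that Lemma 4 applies to $\psi_D$. Glue the sequence $(V_0(W_i))$ with $F'=F_D$, using this $q$ and $\ell=ns_n$.

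Condition on the cuts. The pieces are then independent. By (3), the maximum of any $j$ consecutive terms of one piece has distribution function $G_\xi^j$. Multiplying over the pieces that meet $\{1,\dots,m\}$ gives
$$H_m=G_\xi^m\quad\text{for all }m\ge1.$$
By Lemma 5, the glued sequence thus belongs to $\mathcal P_1(A)$, with index $\xi$.

Unless a special piece meets $\{1,\dots,n\}$, its first $n$ terms form an independent sample from $F_D$. The exceptional event has probability at most $2q/s_n=6K_0\kappa$. Together with (7), the distance to $F_\infty^{\otimes n}$ is at most $7K_0\kappa$, which is as small as we wish. ∎

### 4.4 Proof of Corollary 1

Under (H1), the $o(1)$ term in (5) is uniform over the class. The upper bound follows from (5) with $i=c^2,c,1$ and from Lemma 2.

For the lower bound, take $\tau=\ln(n/(4k))$, $D=\ln(4k)$ and $|\delta|=\kappa r(\xi,\ln k)$. Then $w\le2\kappa$ for large $n$, and $ne^{-\tau-D}=1$. The construction of Section 4.3, with $q=3K_0w$ and $\ell=n$, gives a sequence with $H_m=G_\xi^m$ whose first $n$ terms are within $14K_0\kappa$ of $F_\infty^{\otimes n}$.

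Independent samples from $F_\infty$ and $G'$ can be coupled so as to have the same observations above $V_0(\tau)$. The number of these is binomial with mean asymptotic to $4k$, so it exceeds $k$ with probability tending to $1$. The glued sequence and the independent sequence of law $G'$ therefore form the required pair. Both satisfy (H1) and (C).

For the last assertion, use the pair of Section 4.3 with $A\equiv1$. There $\tau=0$, so both sequences satisfy (C). ∎

### 4.5 Proof of Theorem 3

**Upper bound.** Here $e_n\to0$. Inequality (6) holds for $\hat\xi_m^P$, with $c=2$ and $\hat F_n^{m_j}$ in place of $\hat H_{m_j}$. By (H2),
$$|\hat F_n^{m_j}-G^{m_j}|\le4m|\hat F_n-F|+Ce_n.$$
It is thus enough to show that $mE|\hat F_n-F|\le Ke_n$ at the points $x_j^\pm$.

*If $A$ is slow*, with exponent $\nu<1$, then $s_n=A(ns_n)\ge A(1)(ns_n)^{-\nu}$ for large $n$. Hence $n^{-1/2}=O(s_n)$. Lemma 3 with blocks of length $1$ gives $mE|\hat F_n-F|\le Kms_n=O(e_n)$.

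*If $\nu>1$*, note that $F^{m_j}(x_j^\pm)\ge1/10$ for large $n$. So $p=1-F(x_j^\pm)\le3/m$, and
$$\operatorname{Var}\hat F_n(x_j^\pm)\le\frac1n\Big(p+2\sum_{i\ge1}\min(p,i^{-\nu})\Big)\le\frac{Km^{1/\nu-1}}n.$$
Thus $mE|\hat F_n-F|\le K(m^{1+1/\nu}/n)^{1/2}=O(e_n)$.

**Lower bound.** In Lemma 6 take $\tau=\beta^{-1}\ln(1/e_n)$, $D=0$ and $|\delta|=\kappa(1+|\xi|)e_n$, with $\kappa$ small. Both $G_\xi$ and $F_\infty$ satisfy (H2). They agree below $V_0(\tau)$ and give the same mass $p\le e_n^{1/\beta}$ to the half-line above it. Also,
$$L:=\mathrm{KL}(G_\xi,F_\infty)\le K_0\kappa^2e_n^{2+1/\beta}.$$
Their conditional laws $Q_0$ and $Q_1$ above $V_0(\tau)$ satisfy $\mathrm{KL}(Q_0,Q_1)=L/p$.

*If $A$ is slow*, let $q=\mathrm{TV}(G_\xi,F_\infty)$. Then $q\le\sqrt{pL}\le\sqrt{K_0}\,\kappa s_n$. Write
$$G_\xi=(1-q)F'+qR_0,\qquad F_\infty=(1-q)F'+qR_1$$
with distribution functions $F'$, $R_0$ and $R_1$. For $i=0,1$, glue an independent sequence of law $R_i$ with $F'$, using $\ell=ns_n$. By Lemma 5, both glued sequences belong to $\mathcal P_2(A)$. They can be coupled so as to agree outside the special pieces. Their distance on $\{1,\dots,n\}$ is therefore at most $2\sqrt{K_0}\,\kappa$.

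*If $\nu>1$*, take $q=p$ and let $F'$ be the common conditional law below $V_0(\tau)$. For $i=0,1$, glue with $F'$ the constant sequence whose value has law $Q_i$, using
$$\ell=\nu^{-1}\big(2e_n^{1/\beta}\big)^{-1/\nu}.$$
The marginal laws are $G_\xi$ and $F_\infty$. Since $e^{-x}\le(\nu/x)^\nu$, Lemma 5 gives $\alpha^*(j)\le j^{-\nu}$.

The cuts and the special pieces have the same law in both constructions. Conditionally on them, each special piece contributes $L/p$ to the divergence. The divergence between the two samples is therefore at most $(1+n/\ell)L$. This is at most $K\kappa^2$, because $ne_n^{2+1/\beta+1/(\beta\nu)}=1$. ∎

### 4.6 Proof of Theorem 4

We use a diagonal argument, as is usual for such results (see for instance [1]). Suppose that $\tilde\xi_n$ is consistent for all the sequences considered.

Let $f$ and $g$ be the densities on $[1,\infty)$ with survival functions $x^{-1/\xi}$ and $x^{-1/\xi'}$. Put $f_j=\min(f,jg)$ for $j\ge0$. Since $f/g\to\infty$, the numbers $\pi_j=\int(f_j-f_{j-1})$, $j\ge1$, are positive, and their sum is $1$. Let $R_j$ have density $(f_j-f_{j-1})/\pi_j$.

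Given $1=\varepsilon_1\ge\varepsilon_2\ge\dots>0$, consider the Markov chain on the positive integers that moves from $i$ to $j\ne i$ with probability $\pi_j\varepsilon_{\max(i,j)}$, and otherwise stays at $i$. It is irreducible, aperiodic and reversible with respect to $\pi$. Its stationary version $(S_i)$ is therefore absolutely regular. Conditionally on $(S_i)$, draw independent variables $X_i$ with laws $R_{S_i}$. The resulting sequence, of law $P$, is absolutely regular and has marginal density $f$.

Let $P_j$ be built in the same way from the stationary chain on $\{1,\dots,j\}$ in which moves above $j$ are suppressed. It depends only on $\varepsilon_1,\dots,\varepsilon_j$. Its marginal density is proportional to $f_j$, hence to $g$ for large $x$. By consistency, we can choose recursively $n_j\ge j$ such that
$$P_j\big[|\tilde\xi_{n_j}-\xi'|>1/j\big]\le1/j,$$
and then set $\varepsilon_{j+1}=\min(\varepsilon_j,1/n_j)$.

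Couple the two chains until the first one is above $j$. On the first $n_j$ terms, the distance between $P$ and $P_j$ is then at most
$$(1+n_j\varepsilon_{j+1})\sum_{i>j}\pi_i\to0.$$
Hence $\tilde\xi_{n_j}\to\xi'$ in probability under $P$, whose index is $\xi$. This is a contradiction. ∎

## Appendix

**Proof of Lemma 1** – We have $Y_m\le x$ if and only if $\hat H_m(x)\ge1/2$, and $E\hat H_m(x)=H_m(x)$. Markov's inequality gives the first two bounds. Applied to the number of observations above $x$, it gives the fourth.

For the third, form $2i$ disjoint blocks of length $\lfloor n/(2i)\rfloor$. If $X_{n-i+1,n}\le x$, fewer than $i$ observations exceed $x$. More than half of the block maxima are then at most $x$, and Markov's inequality applies again. ∎

**Proof of Lemma 2** – The derivative $V'(t)$ is proportional to $e^{\xi t}$. With $h=s'-s>0$, the partial derivatives of $\ln[V(s')-V(s)]$ have absolute values $\xi/(1-e^{-\xi h})$ and $\xi/(e^{\xi h}-1)$, read as $1/h$ if $\xi=0$. Both are at most $|\xi|+1/h$, and $h\ge d/2$ on the range considered.

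For $y_j=V(t+jd)$, the logarithm of the ratio equals $\xi d$. Moving each of its four arguments by at most $\eta$ changes it by at most $4\eta(|\xi|+2/d)$. ∎

**Proof of Lemma 3** – Let $I_i$ be the centered indicator that the maximum of block $i$ is at most $x$, and let $\mathcal F_i=\sigma(X_j,j\le im)$. By the definition of $\alpha$,
$$E|E(I_{i+h}\mid\mathcal F_i)|\le2A((h-1)m),\qquad h\ge2.$$
Put $\ell=ns_n$, $b=\lceil\ell/m\rceil+1$ and $I_i'=I_i-E(I_i\mid\mathcal F_{i-b})$. Then $E|I_i-I_i'|\le2A(\ell)=2s_n$.

The variable $I_i'$ is $\mathcal F_i$-measurable and bounded by $1$, and $EI_i'I_{i+h}'=0$ for $h\ge b$. For $2\le h<b$,
$$E(I'_{i+h}\mid\mathcal F_i)=E(I_{i+h}\mid\mathcal F_i)-E(I_{i+h}\mid\mathcal F_{i+h-b}).$$
Since $(h-1)m<\ell$ and $A$ is slow, it follows that
$$|EI_i'I_{i+h}'|\le4A((h-1)m)\le4s_n\Big(\frac{\ell}{(h-1)m}\Big)^\nu.$$
The sum of these bounds over $h$ is at most $4s_n\ell/((1-\nu)m)$. With $N=\lfloor n/m\rfloor\ge n/(2m)$, we obtain
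$$E\Big(\frac1N\sum_{i=1}^NI_i'\Big)^2\le\frac1N\Big(3+\frac{8s_n\ell}{(1-\nu)m}\Big)\le\frac{6m}n+\frac{16s_n^2}{1-\nu}.$$
The lemma follows. ∎

**Proof of Lemma 4** – The first step is a stationary form of Kakutani's interval splitting (see Pyke [20]). The second is guided by Williamson's representation of multiply monotone functions [23]. No result of either paper is needed.

*Step 1.* Take a Poisson process of unit intensity on $\mathbb R\times(0,\infty)$. The *window* of a point $(y,h)$ is the largest open interval containing $y$ over which no point has height less than $h$. Let $L_i$ be the length of the window of the lowest point over $(i-1,i]$. The sequence $(L_i)$ is stationary.

The window of the lowest point over $(0,m]$ contains the windows of all other points over $(0,m]$. This lowest point has height $h=E_0/m$, and its window extends beyond $(0,m]$ by $E_1/h$ on the left and $E_2/h$ on the right. Here $E_0,E_1,E_2$ are independent standard exponential variables. Hence
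$$L^*_m:=\max(L_1,\dots,L_m)=m\,\frac{E_0+E_1+E_2}{E_0},\qquad P[L_m^*\le z]=(1-m/z)_+^2.$$

*Step 2.* Let $\Gamma(z)=\int_0^zy^2e^{-y}dy/2$, and define
$$J_t(z)=\frac1q\Big[\Gamma(ze^{-t})-(1-q)\Gamma(ze^{-\psi(t)})\Big],\qquad z>0.$$
Writing $\gamma_t(z)=e^{-3t}\exp(-ze^{-t})$, we have
$$\partial_zJ_t(z)=\frac{z^2}{2q}\big[\gamma_t(z)-(1-q)\gamma_{\psi(t)}(z)\big],$$
$$\partial_tJ_t(z)=-\frac{z^3}{2q}\big[\gamma_t(z)-(1-q)\psi'(t)\gamma_{\psi(t)}(z)\big]\quad\text{a.e.}$$
Since $\psi(t)\le t$, we have $\gamma_{\psi(t)}\le e^{3(t-\psi(t))}\gamma_t$. By the hypothesis, both brackets are non-negative.

Consequently, $J_t$ is a continuous distribution function on $(0,\infty)$ for each $t$. For each $z$, the function $t\mapsto J_t(z)$ is continuous and non-increasing. Its limits at $-\infty$ and $+\infty$ are $1$ and $0$, because $t-\psi(t)$ is bounded.

*Step 3.* Let $\omega$ be uniform on $(0,1)$ and independent of $(L_i)$. Set
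$$W_i=\inf\{t:J_t(L_i)\le\omega\}.$$
This is a stationary sequence of finite random variables. We have $\max(W_1,\dots,W_m)\le t$ if and only if $J_t(L_m^*)\le\omega$. Therefore
$$P[\max(W_1,\dots,W_m)\le t]=E[1-J_t(L^*_m)]=\int_m^\infty(1-m/z)^2\,dJ_t(z).$$
For every $\lambda>0$,
$$\int_m^\infty(1-m/z)^2\,d\Gamma(\lambda z)=\int_m^\infty\tfrac12\lambda^3(z-m)^2e^{-\lambda z}dz=e^{-\lambda m}.$$
Using this with $\lambda=e^{-t}$ and $\lambda=e^{-\psi(t)}$ gives (3). ∎

**Proof of Lemma 5** – The construction is invariant under shifts. Given that there is a cut between $0$ and $j$, the past $(X_i)_{i\le0}$ and the future $(X_i)_{i\ge j}$ are independent and have their unconditional laws.

There is no such cut with probability $(1-1/\ell)^j\le e^{-j/\ell}$. Let $\mu_-$ be the law of the past given that the piece containing $0$ is not special, and define $\mu_+$ likewise for the future and the piece containing $j$. Given that there is no cut, the joint law dominates $(1-q)\mu_-\otimes\mu_+$. The product of the unconditional laws dominates $(1-q)^2\mu_-\otimes\mu_+$. These two laws are thus within $2q$ of each other, which proves the bound on $\alpha^*$.

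The expected number of pieces meeting $\{1,\dots,n\}$ is $1+(n-1)/\ell$. Finally, if $A$ is slow and $\ell=ns_n$, then
$$A(j)\ge s_n\min(1,\ell/j)\ge s_ne^{-j/\ell}\qquad\text{and}\qquad1+n/\ell\le2/s_n.$$
This gives the last assertion. ∎

**Proof of Lemma 6** – i) We must compare $G_\xi^m$ and $G'^m$ at the points $V_0(t)$ with $t\le\tau$. Let $u=|\delta|e^{\beta\tau}$ and $g(t)=\tau+\chi(t-\tau)-t$. For each fixed $B\ge0$, for $u$ small enough and $-B\le t\le\tau$,
$$|g(t)|\le K|\delta|(1+\tau-t)^2\le K'ue^{-\beta t}.\tag{8}$$
For $0\le t\le\tau$ and small $u$, we thus have $|g(t)|\le1$. The mean value theorem gives
$$|\exp(-me^{-t})-\exp(-me^{-t-g(t)})|\le K'ue^{\beta}m^{-\beta}\sup_{y>0}y^{1+\beta}e^{-y}.$$

For $t\le0$ and small $u$, both distribution functions are at most $1/2$. By (8) and monotonicity, their uniform distance on this range tends to $0$ with $u$, uniformly in $\tau$. The distance between their $m$-th powers is at most $m2^{1-m}$ times this distance. So the bound $Cm^{-\beta}$ holds on both ranges, for all $m$, once $u$ is small enough.

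ii) Write $1/\chi'(v)=1+y(v)$ for $v\ge0$. Then $y(v)=\delta/\xi$ if $\xi\neq0$, and $y(v)=\delta v$ if $\xi=0$. In both cases $y\ge0$, so $0<\psi_D'\le1$.

Let $K_1=1+1/|\xi|$ if $\xi\ne0$, and $K_1=1$ if $\xi=0$. The definition of $w$ gives
$$0\le t-\psi_D(t)\le\int_0^Dy(v)\,dv\le K_1w,\qquad\frac12\int_0^\infty y(D+v)^2e^{-v}dv\le K_1^2w^2.$$

On the $t$ scale, $F_D$ is the law of the largest point of a Poisson process of intensity $\psi_D'e^{-\psi_D}$, and likewise for $F_\infty$. The two intensities agree below $\tau+D$. Above this point they have the same mass $\mu\le e^{K_1-\tau-D}$. Their normalized restrictions there have hazard rates $1$ and $h(v)=\chi'(D+v)$.

The divergence between the largest points is at most that between the processes. Since $\ln(1+y)-y/(1+y)\le y^2/2$ for $y\ge0$,
$$\mathrm{KL}(F_D,F_\infty)\le\mu\int_0^\infty\big(h(v)-1-\ln h(v)\big)e^{-v}dv\le\mu K_1^2w^2.$$
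We may take $K_0=K_1^2e^{K_1}$. ∎
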